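# Minimax Regret for Instance-wise Metrics with Long-tailed Propensities

Claude

*Autonomous unpublished manuscript*

## Abstract

We study multi-label learning when each relevant label is recorded only with a known probability, its *propensity*, and performance is measured per instance by a metric such as the $F$-measure, the Jaccard index or recall@$k$. In applications, propensities vary across labels and come close to zero. Unbiased estimates of these metrics then break down, and it has been unclear what any other method can achieve.

We determine the minimax regret up to absolute constants, for every distribution of propensities and a general family of metrics. It is governed by the average, over examples, of the cost of correcting for the example's *smallest* propensity. One algorithm attains this rate, up to an iterated logarithm, without knowing the distribution. For the three metrics above we compute the cost up to constants. When the smallest propensity has a power-law tail $q^a$, their minimax regret is $\Theta((\log n)^{-a})$, although precision is learnable at rate $n^{-1/2}$ for $a>1$. The logarithmic lower bound holds for every metric in the family that depends on false negatives at all, even when label sets have bounded expected size.

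## 1 Introduction

Tagging and recommendation systems select a few relevant labels out of a very large set. No annotator checks every label, so the recorded labels are a subset of the relevant ones. The standard model, due to Jain, Prabhu and Varma (2016), records each relevant label with a known propensity, which is large for popular labels and small in the long tail.

Two difficulties arise together: a) per-instance recall, $F$-measure and Jaccard index depend nonlinearly on the number of relevant labels, which is never observed, and b) the propensities have no useful lower bound, and one example can mix labels with very different propensities.

Existing tools handle these separately. Inverse propensity weighting handles b) for metrics that are linear in the labels. Schultheis and Babbar (2021) derive the unique unbiased estimator of an arbitrary multi-label loss, and find that for recall@$k$ its variance makes it unusable at low propensities. The theory of lossy population recovery (Polyanskiy, Suresh and Wu, 2017) trades bias against variance for a nonlinear target, but under a single erasure rate. This leaves open whether the failure at low propensities belongs to the unbiased estimator or to the problem, and what the best achievable regret is.

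In this work we answer both questions. Let $\rho(q,N)$ be the cost of correcting a metric when all labels have propensity $q$, where $N$ sets the price of variance against bias. Let $Q$ be the smallest propensity among the relevant labels of an example. For $n$ examples and $2^d$ candidate predictors, we show that the minimax regret is
$$\inf_{N>0}\ \big\{\mathbb E\,\rho(Q,N)+Nd/n\big\}$$
up to absolute constants (Theorem 1). The learner does not observe $Q$, since the label that attains it is the one most likely to be missing. Nevertheless, a telescoping correction pays only $O(\rho(Q,N))$ on each example.

We then determine $\rho$ for $F_\beta$, Jaccard and recall@$k$, with constants that are uniform as $q\to0$ (Theorem 2). This gives the exact order of the regret for every fixed propensity distribution (Corollary 1). Under a power-law tail $q^a$, regret $\varepsilon$ requires $d\exp(\Theta(\varepsilon^{-1/a}))$ examples. Finally, among metrics for predictions of bounded size, a polynomial rate under such a tail is possible if and only if the metric ignores false negatives (Theorem 3).

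**Related Work.** Jain et al. (2016) introduce propensity-scored metrics, and Schultheis et al. (2022) examine their relation to long tails. General unbiased corrections are studied by van Rooyen and Williamson (2018). Waegeman et al. (2014) and Zhang (2026) analyze instance-wise metrics with fully observed labels. The metrics of Koyejo et al. (2015) are ratios of expected counts, whereas ours are expectations of ratios. Small propensities are known to slow the estimation of linear targets (Khan and Tamer, 2010).

The closest statistical results concern lossy population recovery (Dvir et al., 2012; Moitra and Saks, 2013; Polyanskiy et al., 2017; De et al., 2020). We use the duality between bias–variance trade-offs and two-point lower bounds developed by Polyanskiy et al. (2017) and Polyanskiy and Wu (2019), following Donoho and Liu (1991). Our coupled differences are in the spirit of multilevel Monte Carlo (Giles, 2008), and the tuning rule is that of Lepski (1991). The link between binomial losses and Laguerre functions is familiar in quantum tomography (Butucea et al., 2007).

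## 2 Problem Setup and Background

An example is a pair $(X,Y)\sim P$, with $X\in\mathcal X$ and $Y\subseteq[L]$. Labels may be arbitrarily dependent. Given $(X,Y)$, each $j\in Y$ is recorded independently with a known probability $p_j(X)\in(0,1]$. The learner receives $n$ independent copies of $(X,\tilde Y)$, where $\tilde Y$ is the recorded set.

A *metric* is a function $\psi:\mathbb N^3\to[0,1]$ with $\psi(0,\cdot,\cdot)=0$, normalized so that $\sup\psi=1$. A prediction $S\subseteq[L]$ scores
$$\Psi(S,Y)=\psi(\mathrm{TP},\mathrm{FP},\mathrm{FN}),\qquad \mathrm{TP}=|S\cap Y|,\quad \mathrm{FP}=|S\setminus Y|,\quad \mathrm{FN}=|Y\setminus S|.$$

**Example metrics** (with $0/0=0$):

1. $F_\beta$, for $\beta>0$: $(1+\beta^2)|S\cap Y|/(|S|+\beta^2|Y|)$.
2. Jaccard index: $|S\cap Y|/|S\cup Y|$.
3. Recall@$k$: $|S\cap Y|/|Y|$ if $|S|\le k$, and $0$ otherwise.
4. Precision: $|S\cap Y|/|S|$.

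Let $\mathcal H$ be a finite class of predictors $h:\mathcal X\to2^{[L]}$. Write
$$\Psi_P(h)=\mathbb E\,\Psi(h(X),Y),\qquad \mathrm{Reg}(\hat h)=\max_{h\in\mathcal H}\Psi_P(h)-\Psi_P(\hat h).$$

Define $Q=\min_{j\in Y}p_j(X)$, with $Q=1$ if $Y=\emptyset$, and let $G_P$ be its distribution function. For a distribution function $G$ on $(0,1]$, the minimax regret is
$$R(n,d,G)=\sup_{\mathcal X,\,L,\,p,\ |\mathcal H|\le2^d}\ \ \inf_{\hat h\in\mathcal H}\ \ \sup_{P:\,G_P\le G}\ \mathbb E\,\mathrm{Reg}(\hat h).$$
The infimum is over randomized learners. The number of labels is unrestricted, so our upper bounds do not depend on it.

**Remark 1.** A lower bound for all metrics needs the restriction $\hat h\in\mathcal H$, since unrestricted recall is maximized by predicting every label. Corollary 1 removes the restriction for $F_\beta$ and Jaccard.

**Correction cost.** Let $Y^q$ be obtained from $Y$ by keeping each element independently with probability $q$. For $F:2^{[L]}\to[0,1]$ and $N>0$, define
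$$\rho(F;q,N)=\min_{g:2^{[L]}\to\mathbb R}\Big\{\max_Y\big|\mathbb Eg(Y^q)-F(Y)\big|+\frac1N\max_Y\mathbb Eg(Y^q)^2\Big\}.\tag{1}$$
The objective is convex and coercive. We call its minimizer of least norm the *corrector* of $F$ at $(q,N)$. The cost of the metric is
$$\rho(q,N)=\sup_{L,\,S\subseteq[L]}\rho(\Psi(S,\cdot);q,N).$$

We use three elementary properties.

- The cost is nonincreasing in $q$, because one can thin further and apply Jensen's inequality.
- It is nonincreasing in $N$, while $N\rho$ is nondecreasing. Hence it is continuous in $N$.
- We have $1\ge\rho(q,N)\ge\min_x\{|1-x|+x^2/N\}$. The last expression is at least $3/4$ for $N\le1$ and at least $1/(4N)$ for $N\ge1$.

Finally, set
$$\bar\rho_G(N)=\int\rho(q,N)\,dG(q),\qquad B_G(\varepsilon)=\inf_{N>0}\{\bar\rho_G(N)+N\varepsilon\}.$$
By monotonicity, $G_P\le G$ implies $\bar\rho_{G_P}\le\bar\rho_G$. The letters $c,C$ denote positive constants that may change between lines, and $\asymp$ denotes equality up to such constants.

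## 3 Algorithm

A natural approach discards all labels with propensity below a cutoff $q$ and corrects the others as if they had propensity $q$. Every example is then charged $\rho(q,N)$, even one whose labels are all easy to observe. We instead use all cutoffs at once, and correct only the differences between consecutive ones.

Fix $N$, an instance $x$ and a prediction $S$. For $t=0,1,\dots$, let
$$A_t=\{j:\rho(p_j(x),N)\le2^{-t}\}.$$
These sets decrease from $A_0=[L]$ to $\emptyset$. For each nonempty $A_t$:

- let $q_t=\min_{j\in A_t}p_j(x)$;
- let $g_t$ be the corrector of $\Psi(S,\cdot)$ at $(q_t,N)$;
- form $Z_t$ by keeping each $j\in\tilde Y\cap A_t$ independently with probability $q_t/p_j(x)$.

The *corrected score* is
$$\hat\Psi_N(S;x,\tilde Y)=\operatorname{clip}_{[-N,N]}\Big(\sum_{t:A_t\ne\emptyset}\big[g_t(Z_t)-g_t(Z_t\cap A_{t+1})\big]\Big).\tag{2}$$
Both terms of a bracket use the same $Z_t$. The bracket therefore vanishes unless $Y$ meets $A_t\setminus A_{t+1}$.

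> **Algorithm 1: Multilevel Propensity Correction**
>
> **Input:** sample $(x_i,\tilde Y_i)_{i\le n}$, propensities, class $\mathcal H$, metric $\psi$, and $\delta\in(0,1)$.
>
> Put $\mathcal N=\{1,2,4,\dots,2^{\lceil\log_2n\rceil}\}$ and $\lambda=\log(2|\mathcal H||\mathcal N|/\delta)$.
>
> 1. For $N\in\mathcal N$ and $h\in\mathcal H$, compute $V_N(h)=\frac1n\sum_i\hat\Psi_N(h(x_i);x_i,\tilde Y_i)$.
> 2. Let $\hat N$ be the smallest $N\in\mathcal N$ such that $\|V_N-V_{N'}\|_\infty\le4N'\lambda/n$ for all $N'\ge N$ in $\mathcal N$.
> 3. Return $\hat h\in\arg\max_{h\in\mathcal H}V_{\hat N}(h)$.

**Remark 2.** One may replace $\rho$ by any upper bound in $(0,1]$ that is nonincreasing in $q$ and $N$, together with functions $g$ that achieve it in (1). The guarantee then holds for that upper bound. For $F_\beta$, Jaccard and recall@$k$, Appendix A.4 gives such functions through one-dimensional integrals, so (1) need not be solved.

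## 4 Analysis: Regret Bounds

We first show that the average correction cost determines the minimax regret of every metric. We then evaluate the cost.

### 4.1 Average correction cost determines the regret

**Theorem 1 (Main Result 1).** *Let $\psi$ be any metric.*

*(a) For every $G$ and all integers $n,d\ge1$,*
$$\tfrac1{288}\,B_G(d/n)\ \le\ R(n,d,G)\ \le\ 252\,B_G(d/n).$$
*The lower bound holds with propensities that do not depend on the instance.*

*(b) For every $P$, with probability at least $1-\delta$, Algorithm 1 satisfies*
$$\mathrm{Reg}(\hat h)\le C\,B_{G_P}(\lambda/n),$$
*where $C$ is an absolute constant.*

In (b), $\lambda=O(d+\log(1/\delta)+\log\log(3n))$, and the algorithm knows nothing about $G_P$.

**Proof Outline for Theorem 1.** The upper bounds rest on a guarantee for each individual example.

**Lemma 1.** *Conditionally on $(X,Y)$, the score (2) satisfies*
$$|\mathbb E\hat\Psi_N-\Psi(S,Y)|\le32\,\rho(Q,N),\qquad \mathbb E\hat\Psi_N^2\le94\,N\rho(Q,N).$$

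For the lower bound we dualize (1). Let $\Phi$ be the linear map that sends the law of $Y$ to that of $Y^q$. For a signed measure $\Delta$ and a probability measure $\pi$, put
$$\chi_q(\Delta,\pi)=\sum_Z\frac{(\Phi\Delta)(Z)^2}{(\Phi\pi)(Z)},\qquad\text{with }0/0=0.$$

**Lemma 2.** *If $0<r\le\rho(F;q,N)$, there are $\Delta$ and $\pi$ with $|\Delta|\le\pi$, $\langle\Delta,F\rangle=r/2$ and $\chi_q(\Delta,\pi)\le2r/N$.*

The ratio of information to separation is at most $4/N$ at every propensity. We can therefore hide the same bit at all propensity levels and add up the separations. Details are in Appendices A.1–A.3. ∎

### 4.2 Bounding the correction cost

#### 4.2.1 F-measure, Jaccard index and recall

Let $\gamma=3/2+\beta^{-2}$ for $F_\beta$, and $\gamma=3/2$ for Jaccard and recall@$k$. For $q<1/2$ and $N\ge1$, define
$$\varphi(q)=\frac q{2-3q},\qquad r(q,N)=N^{-\varphi(q)}\big(1+\varphi(q)\log N\big)^{-\gamma(1+\varphi(q))}.$$

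**Theorem 2 (Main Result 2).** *Let $\psi$ be $F_\beta$, Jaccard or recall@$k$, and fix $\bar q\in(0,1/2)$. For all $N\ge1$,*
$$\rho(q,N)\asymp r(q,N)\quad(0<q\le\bar q),\qquad\quad \rho(q,N)\asymp1/N\quad(1/2\le q\le1).$$
*The constants depend only on $\psi$ and $\bar q$.*

Uniformity as $q\to0$ allows us to integrate over a long tail. The following corollary covers every $G$, with constants that depend on $\psi$, $G$ and $\bar q$.

**Corollary 1.** *Let $\psi$ be as in Theorem 2 and $n\ge2d$. If $G$ has no mass below $1/2$, then $R(n,d,G)\asymp\sqrt{d/n}$. Otherwise, for any $\bar q<1/2$ with $G(\bar q)>0$,*
$$R(n,d,G)\asymp\inf_{N\ge1}\Big\{\int_{(0,\bar q]}r(q,N)\,dG(q)+\frac{Nd}n\Big\}.\tag{3}$$
*In particular:*

*(i) If $G(q)\asymp q^a$ with $a>0$, then $R(n,d,G)\asymp(\log(n/d))^{-a}$.*

*(ii) Suppose $G$ vanishes below some $p\in(0,1/2)$, and $G(p+t)\asymp t^a$ for $0<t\le1-p$, with $a\ge0$. Then*
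$$R(n,d,G)\asymp(d/n)^{\theta}\,(\log(n/d))^{-\gamma-a(1-\theta)},\qquad\theta=\frac p{2(1-p)}.$$

*For $F_\beta$ and Jaccard, (3) remains true if the learner may output predictors outside $\mathcal H$.*

**Remark 3 (Comparing Schultheis and Babbar, 2021).** For $q<1/2$, the unbiased estimator grows exponentially in the number of recorded labels; see (7). Part (ii) shows that allowing bias gives a polynomial rate, whatever the number of labels, if the propensities are bounded below. Part (i) shows that no estimator does so under a power-law tail.

**Remark 4 (Comparing Polyanskiy et al., 2017).** The exponent $\theta$ and the transition at $1/2$ were found by these authors for estimating the probability of a string under one common erasure rate. Their bounds match up to logarithmic factors. A common rate corresponds here to a point mass $G$, which is a special case of (ii) with $a=0$.

**Proof Outline for Theorem 2.** Each of the three metrics is a combination of functions $s/(s+m)$ of a label count $m$. We expand these in Laguerre polynomials, on whose argument thinning acts by dilation. Truncating the expansion at $T$ gives bias about $e^{-T/2}$. Two point masses at the cutoff gain a further factor $T^{-1/2}$ in both bias and magnitude. The Laguerre coefficients of a bump placed at $T$ give a matching lower bound. See Appendices A.4 and B. ∎

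#### 4.2.2 Arbitrary metrics

The logarithmic rate is not caused by the particular form of these three ratios.

**Theorem 3.** *Let $\psi$ be any metric and $n\ge d$.*

*(a) Suppose $\psi(i_0,k_0,\cdot)$ is nonconstant for some $i_0,k_0$. There are constants $c,C$, depending only on $\psi$, such that for every $G$,*
$$R(n,d,G)\ge c\,G\big(c/\log(en/d)\big).$$
*This holds already for problems with at most $Cn/d$ labels and $\mathbb E[\,|Y|\mid X]\le C$.*

*(b) Suppose $\psi$ does not depend on $\mathrm{FN}$ and vanishes when $|S|>k$. If $G(q)=O(q^a)$ with $a>0$, then $R(n,d,G)=O\big((d/n)^{a/(2a+2k)}\big)$.*

**Remark 5.** For precision, $g(Z)=|S\cap Z|/(q|S|)$ is unbiased and has second moment at most $1/q$. So $\rho(q,N)\le1/(qN)$, and $R\asymp\sqrt{d/n}$ whenever $\int dG(q)/q<\infty$. For $G(q)=q^2$, regret $\varepsilon$ thus takes $\Theta(d/\varepsilon^2)$ examples for precision and $d\exp(\Theta(\varepsilon^{-1/2}))$ examples for $F_1$.

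## 5 Conclusions

We characterized the minimax regret of instance-wise metrics under arbitrary propensity distributions, and gave an algorithm that adapts to the distribution. Under a power-law tail, any dependence on false negatives rules out polynomial rates. The analysis assumes known propensities and independent recording. Sharp rates for a prescribed small number of labels, and for estimated propensities, remain open.

## Appendix A. Proofs

### A.1 Proof of Lemma 1

If $Y=\emptyset$, both the score and its target are zero. Otherwise let $\tau$ be the largest $t$ with $Y\subseteq A_t$. Some label of $Y$ lies outside $A_{\tau+1}$, so $2^{-\tau}<2\rho(Q,N)$.

The brackets in (2) with $t<\tau$ vanish. Since $\Psi(S,\emptyset)=0$,
$$\Psi(S,Y)=\sum_{t\ge\tau}\big[\Psi(S,Y\cap A_t)-\Psi(S,Y\cap A_{t+1})\big].$$
The sets $Z_t$ and $Z_t\cap A_{t+1}$ are distributed as $(Y\cap A_t)^{q_t}$ and $(Y\cap A_{t+1})^{q_t}$. Moreover $\rho(q_t,N)\le2^{-t}$. So the $t$-th bracket of (2) estimates the $t$-th bracket above with bias at most $2\cdot2^{-t}$, and its $L^2$ norm is at most $2\sqrt{N2^{-t}}$.

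Before clipping, the sum therefore has bias at most $4\cdot2^{-\tau}\le8\rho(Q,N)$. By Minkowski's inequality, its second moment is at most
$$\frac{4N2^{-\tau}}{(1-2^{-1/2})^2}\le94N\rho(Q,N).$$
Clipping does not increase the second moment. It moves a value $v$ by $(|v|-N)_+\le v^2/(4N)$, which adds at most $24\rho(Q,N)$ to the bias. ∎

### A.2 Proof of Lemma 2

The objective in (1) is the maximum of
$$\langle\Delta,F\rangle-\langle\Phi\Delta,g\rangle+N^{-1}\langle\Phi\pi,g^2\rangle$$
over $\|\Delta\|_1\le1$ and probability measures $\pi$. This expression is convex in $g$ and linear in $(\Delta,\pi)$, which ranges over a compact convex set. We apply the minimax theorem and minimize over each coordinate of $g$. This gives $(\Delta_0,\pi_0)$ with
$$\langle\Delta_0,F\rangle-\tfrac N4\chi_q(\Delta_0,\pi_0)=\rho(F;q,N).$$
Put $b=\langle\Delta_0,F\rangle$, so that $b\ge r$ and $\chi_q(\Delta_0,\pi_0)\le4b/N$. Take $\Delta=\frac r{2b}\Delta_0$ and any probability measure $\pi\ge(\pi_0+|\Delta_0|)/2$. Then $|\Delta|\le\pi$, $\langle\Delta,F\rangle=r/2$, and
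$$\chi_q(\Delta,\pi)\le2\Big(\frac r{2b}\Big)^2\frac{4b}N\le\frac{2r}N.\qquad∎$$

### A.3 Proof of Theorem 1

**Upper bound in (a).** Write $\bar\rho=\bar\rho_{G_P}$. Apply $e^v\le1+v+v^2$, valid for $|v|\le1$, to $v=\pm\hat\Psi_N/N$. By Lemma 1 and independence of the examples,
$$\mathbb E\exp\Big(\frac nN\big[\pm(V_N(h)-\Psi_P(h))-126\bar\rho(N)\big]\Big)\le1.\tag{4}$$
Summing over $h$ and the two signs, and using Jensen's inequality, gives
$$\mathbb E\|V_N-\Psi_P\|_\infty\le126\bar\rho_G(N)+N\log(2|\mathcal H|)/n.$$
A maximizer of $V_N$ has regret at most $2\|V_N-\Psi_P\|_\infty$. Optimizing over $N$ proves the bound.

**Part (b).** By (4) and a union bound, with probability at least $1-\delta$,
$$\|V_N-\Psi_P\|_\infty\le126\bar\rho(N)+N\lambda/n\qquad\text{for all }N\in\mathcal N.$$
Let $N_*$ be the smallest $N\in\mathcal N$ with $126\bar\rho(N)\le N\lambda/n$. If there is none, then $\bar\rho(n)>(\log2)/126$. In that case $B_{G_P}(\lambda/n)\ge(\log2)/126$ and the claim is trivial.

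Otherwise the error at each grid point $N'\ge N_*$ is at most $2N'\lambda/n$. Hence $\hat N\le N_*$. Comparing $V_{\hat N}$ with $V_{N_*}$ gives $\|V_{\hat N}-\Psi_P\|_\infty\le6N_*\lambda/n$, so
$$\mathrm{Reg}(\hat h)\le\min\{1,\,12N_*\lambda/n\}.$$
To compare this with $B_{G_P}(\lambda/n)$, take any $N>0$.

- If $N\ge N_*/2$, then $N\lambda/n\ge N_*\lambda/(2n)$.
- If $N<N_*/2$ and $N_*\ge2$, then $\bar\rho(N)\ge\bar\rho(N_*/2)>N_*\lambda/(252n)$.
- If $N<N_*/2$ and $N_*=1$, then $\bar\rho(N)\ge3/4$.

In each case the regret is at most $C(\bar\rho(N)+N\lambda/n)$.

**Lower bound in (a).** By continuity, choose $N$ with $\bar\rho_G(N)=Nd/(8n)$. Then $B_G(d/n)\le9\bar\rho_G(N)$.

*Levels.* For $t\ge0$, let $r_t=2^{-t-1}$ and $I_t=\{q:r_t<\rho(q,N)\le2r_t\}$. These intervals partition $(0,1]$, and only finitely many are nonempty. Let $G_t$ be the mass of $I_t$ under $G$, and discard levels of zero mass. Then $\bar r=\sum_tG_tr_t$ lies between $\bar\rho_G(N)/2$ and $\bar\rho_G(N)$.

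Choose $q_t\in I_t$ such that $I_t\cap(0,q_t]$ has mass at least $G_t/2$. Choose $S_t\subseteq[L_t]$ with $\rho(\Psi(S_t,\cdot);q_t,N)\ge r_t$. Let $(\Delta_t,\pi_t)$ be given by Lemma 2 with $r=r_t$.

*One bit at one level.* Create two new disjoint copies of $[L_t]$, called $+$ and $-$, and give all their labels propensity $q_t$. For $\sigma=\pm1$, let $P_t^\sigma$ put the measure $(\pi_t+\sigma\Delta_t)/2$ on subsets of copy $+$ and $(\pi_t-\sigma\Delta_t)/2$ on subsets of copy $-$. This is a probability measure.

Let $S_t^\pm$ be the two copies of $S_t$. Each scores zero on subsets of the other copy. So under $P_t^\sigma$, the prediction $S_t^\sigma$ beats $S_t^{-\sigma}$ by $r_t/2$.

Write $\mathrm{Hel}^2(\mu,\mu')=\sum(\sqrt\mu-\sqrt{\mu'})^2$, which is at most $\sum(\mu-\mu')^2/(\mu+\mu')$. Even if the copy is revealed, the two laws of the recorded labels satisfy
$$\mathrm{Hel}^2\le2\chi_{q_t}(\Delta_t,\pi_t)\le4r_t/N.\tag{5}$$

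*Assouad's argument.* Let $X=(i,t)$ with probability $G_t/(2d)$, for $i\in[d]$. The remaining mass goes to a dummy instance with $Y=\emptyset$. For $\sigma\in\{\pm1\}^d$, let $Y\sim P_t^{\sigma_i}$ given $X=(i,t)$. For $q<1$,
$$G_P(q)\le\sum_{t:\,q_t\le q}G_t/2\le G(q).$$
Let $\mathcal H$ consist of the $2^d$ predictors $h_\sigma(i,t)=S_t^{\sigma_i}$, which predict $\emptyset$ at the dummy. Each wrongly chosen coordinate costs $\bar r/(4d)$.

Squared Hellinger distance is subadditive over independent observations, and $\mathrm{TV}\le\mathrm{Hel}$ (Tsybakov, 2009, Section 2.4). By (5), flipping one $\sigma_i$ changes the law of the sample by
$$\mathrm{Hel}^2\le\frac{2n\bar r}{dN}\le\frac14.$$
So $\mathrm{TV}\le1/2$, and under a uniform $\sigma$ any guess of $\sigma_i$ errs with probability at least $1/4$. The expected regret is at least
$$\bar r/16\ge\bar\rho_G(N)/32\ge B_G(d/n)/288.\qquad∎$$

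### A.4 Proof of Theorem 2

Put $s_0=\gamma-1/2\ge1$. For $S\ne\emptyset$ (and $|S|\le k$ in the case of recall),
$$\Psi(S,Y)=c_S\sum_{j\in S\cap Y}\frac s{s+|Y\cap U_j|},$$
with the following parameters.

| Metric | $s$ | $U_j$ | $c_S$ |
|---|---|---|---|
| $F_\beta$ | $1+\lvert S\rvert/\beta^2$ | $[L]\setminus\{j\}$ | $(1+\beta^2)/(\lvert S\rvert+\beta^2)$ |
| Jaccard | $\lvert S\rvert$ | $[L]\setminus S$ | $1/\lvert S\rvert$ |
| Recall@$k$ | $1$ | $[L]\setminus\{j\}$ | $1$ |

In each row $s\ge s_0$, $j\notin U_j$ and $c_S|S|\le C$. All other predictions score zero. Given $g_s:\mathbb N\to\mathbb R$, set
$$g(Z)=\frac{c_S}q\sum_{j\in S\cap Z}g_s(|Z\cap U_j|).\tag{6}$$
Whether $j$ is kept is independent of what is kept in $U_j$. Hence the bias of $g$ is at most $C\sup_m|\mathbb Eg_s(\mathrm{Bin}(m,q))-s/(s+m)|$. Also $|g|\le C\|g_s\|_\infty/q$.

**The case $q\ge1/2$.** The function
$$g_s(j)=\int_0^1sz^{s-1}\Big(1-\frac{1-z}q\Big)^jdz\tag{7}$$
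is unbiased for $s/(s+m)$ and bounded by $1$. Thus $\rho\le C/N$. The reverse bound was noted in Section 2.

**Parameters for $q\le\bar q$.** Let $\kappa=(1-q)/q$, so that $\varphi=1/(2\kappa-1)$. Put
$$\ell=1+\varphi\log N,\qquad T_*=2\varphi(\log N+\gamma\log\ell).$$
Then $\ell\le1+T_*\le C\ell$ and $e^{(2\kappa-1)T_*/2}=N\ell^\gamma$. It follows that
$$r(q,N)=e^{-T_*/2}\ell^{-\gamma}=N^{-1}e^{(\kappa-1)T_*}\ell^{-2\gamma}=Ne^{-\kappa T_*}.\tag{8}$$

**Upper bound.** If $T_*<3$, then $r\ge c$ and $\rho\le1$ suffices. Otherwise use (6), with $g_s$ from Lemma 4 at $T=T_*-1$. By (8), the bias is at most $Cr$, and
$$\|g\|_\infty^2/N\le Cq^{-3}e^{-(\kappa-1)}r\le Cr,$$
because $1/q=1+\kappa$.

**Lower bound.** For $F:\mathbb N\to[0,1]$, let $\rho_\infty(F)$ be the supremum over $L$ of the cost at $(q,N)$ of the function $U\mapsto F(|U|)$ on $2^{[L]}$.

For all three metrics and $1\notin U$, we have $\Psi(\{1\},\{1\}\cup U)=F_0(|U|)$, where $F_0(m)=s_0/(s_0+m)$. Averaging a corrector over whether label $1$ is kept shows that $\rho(q,N)\ge\rho_\infty(F_0)$.

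By convexity, a corrector of $F(|\cdot|)$ can be averaged over permutations. This yields a function $g_L$ of the cardinality such that, for $m\le L$,
$$|\mathbb Eg_L(\mathrm{Bin}(m,q))-F(m)|\le\rho_\infty(F),\qquad\mathbb Eg_L(\mathrm{Bin}(m,q))^2\le N\rho_\infty(F).$$
In particular $q^mg_L(m)^2\le N$. A diagonal subsequence converges pointwise to a function $g$ that satisfies both bounds for all $m$.

Fix a nonzero $f\ge0$ in $C_c^\infty(0,\infty)$, and take $\Delta,\pi$ from Lemma 5 with $T=T_*$. The two bounds, Cauchy–Schwarz and (8) give
$$|\langle\Delta,F\rangle|\le\|\Delta\|_1\rho_\infty(F)+\sqrt{\chi_q(\Delta,\pi)\langle\Phi\pi,g^2\rangle}\le C\rho_\infty(F)+C\sqrt{r\rho_\infty(F)}.\tag{9}$$

Let $M=1+T_*$. By (13), the generating function $\widehat\Delta$ is nonnegative on $[0,1)$. For $z\le1/(2M)$ we have $1\le v\le1+1/M$ in (13), so $\widehat\Delta(z)\ge cM^{-1/2}e^{-T_*/2}$. Therefore
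$$\langle\Delta,F_0\rangle=\int_0^1s_0z^{s_0-1}\widehat\Delta(z)\,dz\ge cM^{-\gamma}e^{-T_*/2}\ge cr.$$
With (9), this gives $\rho_\infty(F_0)\ge cr$. ∎

For later use, fix $s_1>0$ and define
$$D(m)=\frac{s_0}{s_0+m}-\frac{s_0}{s_0+s_1+m}=\int_0^1s_0z^{s_0+m-1}(1-z^{s_1})\,dz.\tag{10}$$
The extra factor is nonnegative, and at least $1-2^{-s_1}$ on $[0,1/2]$. So the same argument gives $\rho_\infty(D)\ge cr(q,N)$.

### A.5 Proof of Corollary 1

Since $\rho\ge3/4$ for $N\le1$, restricting to $N\ge1$ changes $B_G(d/n)$ by at most a constant factor. The parametric case follows at once from Theorems 1 and 2. Monotonicity in $q$ gives
$$G(\bar q)\,\bar\rho_G(N)\le\int_{(0,\bar q]}\rho(q,N)\,dG(q)\le\bar\rho_G(N),\tag{11}$$
and (3) follows from the same theorems.

**Case (i).** We have $q/2\le\varphi(q)\le2q$. The integral in (3) is thus at most $\int N^{-q/2}dG\le C(\log N)^{-a}$. Taking $N=\sqrt{n/d}$ gives the upper bound.

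If $N\le n/d$, then $r(q,N)\ge c$ for all $q\le\min\{\bar q,1/\log(n/d)\}$. If $N>n/d$, the second term in (3) exceeds $1$. This gives the lower bound.

**Case (ii).** Take $\bar q\in(p,1/2)$. Since $1/2\le\varphi'\le8$, we have $r(p+t,N)\le N^{-t/2}r(p,N)$ for $0\le t\le\bar q-p$. We also have $r(p+t,N)\ge c\,r(p,N)$ for $0\le t\le(\bar q-p)/\log(eN)$. The integral in (3) is therefore of order $r(p,N)(\log eN)^{-a}$.

As $1/(1+\varphi(p))=1-\theta$, the two terms of (3) are comparable at
$$N=(n/d)^{1-\theta}(\log(n/d))^{-\gamma-a(1-\theta)}$$
once $n/d$ is large. One term decreases in $N$ and the other increases, so their common order is that of the infimum. For bounded $n/d$, both sides of (ii) are of constant order.

**Predictors outside $\mathcal H$.** We modify the lower bound in A.3. Keep its $N$, which exceeds $1$ because $n\ge2d$, and replace $I_t$ by $I_t\cap(0,\bar q]$. Add two labels $1,2$ of propensity one. For $U$ disjoint from them,
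$$\Psi(\{1\},\{1\}\cup U)-\Psi(\{1,2\},\{1\}\cup U)=D(|U|),$$
with $s_1=\beta^{-2}$ for $F_\beta$ and $s_1=1$ for Jaccard. The bound following (10), Theorem 2 and Lemma 2 give $\Delta_t,\pi_t$ on subsets of a finite block of labels of propensity $q_t$, with
$$|\Delta_t|\le\pi_t,\qquad\langle\Delta_t,D\rangle=cr_t,\qquad\chi_{q_t}(\Delta_t,\pi_t)\le2r_t/N.$$

Define $P_t^\sigma$ as a mixture of two components.

- With a small constant probability $\epsilon$, use the law that gives $Y=\{1\}\cup U$ mass $(\pi_t+\sigma\Delta_t)(U)/2$ and $Y=U$ mass $(\pi_t-\sigma\Delta_t)(U)/2$.
- Otherwise, let $Y=\{1,2\}$ with probability $\zeta$ and $Y=\{1\}$ with probability $1-\zeta$.

In the second component, the advantage of predicting $\{1\}$ over $\{1,2\}$ is affine in $\zeta$, positive at $0$ and negative at $1$. For small $\epsilon$ we can therefore choose $\zeta$, bounded away from $1$, to cancel the term $\epsilon\langle\pi_t,D\rangle/2$ from the first component. The total advantage is then $\sigma\epsilon cr_t/2$.

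Every other prediction $S$ loses a constant on the second component. If $1\notin S$, it scores zero on $Y=\{1\}$, and on $Y=\{1,2\}$ it scores no more than the prediction $\{1\}$. If $1\in S\not\subseteq\{1,2\}$, replacing $S$ by $S\cap\{1,2\}$ gains a constant on both label sets. For small $\epsilon$, each such $S$ is thus dominated, under both signs, by a fixed one of $\{1\}$ and $\{1,2\}$.

Take $S_t^+=\{1\}$ and $S_t^-=\{1,2\}$. Any learner may now be assumed to guess a sign at each $(i,t)$. The bound (5) still holds, by convexity of $\mathrm{Hel}^2$, so each guess errs with probability at least $1/4$. The regret is at least $c\sum_tG_tr_t$, which by (11) is at least $cB_G(d/n)$. ∎

### A.6 Proof of Theorem 3

**Part (a).** Let $F(m)=\psi(i_0,k_0,m)$. Take $f$ from Lemma 6, and $\Delta,\pi$ from Lemma 5 with $T=0$. Replace $(\Delta,\pi)$ by $(\pm\Delta,\ \pi+|\Delta|)/(1+\|\Delta\|_1)$, with the sign chosen so that $c_0=\langle\Delta,F\rangle>0$. Then $|\Delta|\le\pi$, the mean of $\pi$ is finite, and $\chi_q(\Delta,\pi)\le Ce^{-c/q}$ for all $q$.

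Choose $q=c/\log(en/d)$, with $c$ small enough that $\chi_q\le d/(32n)$. By Markov's inequality, some $L_0\le Cn/d$ satisfies
$$\pi(m>L_0)\le\min\{c_0/2,\ d/(128n)\}.$$

Take two copies of a block of $i_0+k_0+L_0$ labels, all of propensity $q$. Let $S^\pm$ be the first $i_0+k_0$ labels of each copy. Under sign $\sigma$, draw a copy $\pm$ and a count $m$ with probability $(\pi\pm\sigma\Delta)(m)/2$. Let $Y$ consist of the first $i_0$ labels of that copy, together with a uniformly random set $U$ of $\min(m,L_0)$ of its last $L_0$ labels. Then $\mathbb E|Y|\le C$, and $S^\sigma$ beats $S^{-\sigma}$ by at least $c_0/2$.

The copy and $|U^q|$ are sufficient for $\sigma$. Without the truncation at $L_0$, their two laws would satisfy $\mathrm{Hel}^2\le2\chi_q$, as in (5). Truncation changes each law by at most $\pi(m>L_0)$ in total variation. Since $\mathrm{Hel}^2\le2\,\mathrm{TV}$,
$$\mathrm{Hel}\le\sqrt{2\chi_q}+2\sqrt{2\pi(m>L_0)}\le\tfrac12\sqrt{d/n}.$$

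Now use $d$ instances of mass $G(q)/d$ each, with independent signs, and a dummy instance with $Y=\emptyset$. Then $G_P\le G$, and flipping one sign changes the law of the sample by $\mathrm{Hel}^2\le1/4$. As in A.3, the expected regret is at least $c_0G(q)/8$.

**Part (b).** For $|S|\le k$, Möbius inversion gives $\Psi(S,Y)=\sum_{A\subseteq S\cap Y}b_A$ with $|b_A|\le2^{|A|}$. The function $g(Z)=\sum_{A\subseteq S\cap Z}b_Aq^{-|A|}$ is unbiased and bounded by $(3/q)^k$. Hence, for every $q$,
$$\bar\rho_G(N)\le G(q)+(3/q)^{2k}/N.$$
Optimizing over $N$ gives $B_G(d/n)\le C\big(q^a+q^{-k}\sqrt{d/n}\big)$. Take $q=(d/n)^{1/(2a+2k)}$ and apply Theorem 1. ∎

## Appendix B. Laguerre Functions and Binomial Thinning

Define
$$\mathcal L_m(x)=\sum_i\binom mi\frac{(-x)^i}{i!},\qquad u_m(x)=e^{-x/2}\mathcal L_m(x),\qquad\nu_m=m+\tfrac12,\qquad\mathcal Df=-(xf')'+\frac x4f.$$
We use the following classical facts (Szegő, 1975, Chapters V and VII). The $u_m$ form an orthonormal basis of $L^2(0,\infty)$, and on $[0,\infty)$ they satisfy
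$$|u_m|\le1,\qquad\mathcal Du_m=\nu_mu_m,\qquad xu_m=(2m+1)u_m-(m+1)u_{m+1}-mu_{m-1}.$$
For $z\in[0,1)$ and $v=1/(1-z)$, their generating function is $\sum_mu_m(x)z^m=ve^{x/2-vx}$.

The definition of $\mathcal L_m$ and the identity $\mathbb E\binom{\mathrm{Bin}(m,q)}i=q^i\binom mi$ give
$$\mathbb E\,\mathcal L_{\mathrm{Bin}(m,q)}(x/q)=\mathcal L_m(x),\qquad\int_0^\infty\mathcal L_m(x)\,ve^{-vx}dx=z^m.\tag{12}$$
In this appendix, $\Phi$ and $\chi_q$ refer to the channel $m\mapsto\mathrm{Bin}(m,q)$ on $\mathbb N$, and $\kappa=(1-q)/q$.

**Lemma 3.** *For all $m$ and $0<x\le y$, we have $|u_m(x)-u_m(y)|\le(3+y-x)/\sqrt x$.*

*Proof.* We use an energy function in the manner of Sonin. Write $u=u_m$ and $\nu=\nu_m$, so that $(xu')'=(x/4-\nu)u$. The function
$$\mathcal E=xu'^2+(\nu-x/4)u^2$$
tends to $0$ at infinity and has derivative $-u'^2-u^2/4$. So it is nonnegative and decreasing. Moreover,
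$$\int_0^\infty\mathcal E=\int_0^\infty x(u'^2+u^2/4)=\langle\mathcal Du,u\rangle=\nu.$$
Hence $\mathcal E(x)\le\nu/x$. This gives $u^2\le2/x$ for $x\le2\nu$, and $|xu'|\le\sqrt\nu$ for $x\le4\nu$.

For $x\ge4\nu$ we have $(xuu')'=xu'^2+(x/4-\nu)u^2\ge0$. As $xuu'\to0$, it follows that $uu'\le0$ there. Then $((xu')^2)'=2x(x/4-\nu)uu'\le0$, so $|xu'|\le\sqrt\nu$ everywhere. In particular $|u'(x)|\le1/\sqrt x$ for $x\ge2\nu$.

Split $[x,y]$ at $2\nu$. The increment over the left part is at most $2\sqrt{2/x}\le3/\sqrt x$. Over the right part it is at most $(y-x)/\sqrt x$. ∎

**Lemma 4.** *Let $s\ge s_0\ge1$, $\gamma=s_0+1/2$, $q\le\bar q<1/2$ and $T\ge2$. There is $g_s:\mathbb N\to\mathbb R$ with*
$$\sup_m\Big|\mathbb Eg_s(\mathrm{Bin}(m,q))-\frac s{s+m}\Big|\le Ce^{-T/2}T^{-\gamma},\qquad\|g_s\|_\infty\le Cq^{-1/2}e^{(\kappa-1)T/2}T^{-\gamma},$$
*where $C$ depends only on $s_0$ and $\bar q$.*

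*Proof.* Consider the probability density $w_s(x)=\int_0^1sz^{s-1}ve^{-vx}dz$ on $(0,\infty)$. By (12), $\int\mathcal L_mw_s=s/(s+m)$.

For $x\ge1$, the function $ve^{-vx}$ decreases in $v\ge1$. The law $sz^{s-1}dz$ increases stochastically with $s$, and $v\ge1+z$. Hence, for $x\ge1$,
$$w_s(x)\le w_{s_0}(x)\le2e^{-x}\int_0^1s_0z^{s_0-1}e^{-zx}dz\le Cx^{-s_0}e^{-x}.$$

Define
$$d\mu=w_s\mathbf 1_{[0,T]}\,dx+b_0\delta_T+b_1\delta_{T+1},\qquad g_s(j)=\int\mathcal L_j(x/q)\,d\mu(x),$$
where $b_0,b_1$ solve
$$b_0+e^{1/2}b_1=\int_T^\infty e^{(x-T)/2}w_s\,dx,\qquad b_0+e^{1/(2q)}b_1=-\int_{T/2}^Te^{(x-T)/(2q)}w_s\,dx.$$
Put $W=T^{-s_0}e^{-T}$ and $\eta=1/(2q)-1=(\kappa-1)/2$. Since $q\le\bar q$, we have $\eta\ge c$, so both right-hand sides are $O(W)$. Also $e^{1/(2q)}-e^{1/2}\ge ce^{1/(2q)}$. Therefore
$$|b_0|+e^{1/(2q)}|b_1|\le CW.$$

*Bias.* By (12), the bias at $m$ is the integral of $u_m$ against $e^{x/2}(d\mu-w_sdx)$. This measure lives on $[T,\infty)$, and has total mass zero by the first equation. We may thus subtract $u_m(T)$ from the integrand. Lemma 3 then bounds the bias by
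$$T^{-1/2}\int(3+x-T)\,e^{x/2}\,|d\mu-w_sdx|\le CT^{-1/2}e^{T/2}W=Ce^{-T/2}T^{-\gamma}.$$

*Magnitude.* We have $g_s(j)=\int u_j(x/q)\,e^{x/(2q)}d\mu$. By the second equation, $e^{x/(2q)}d\mu$ has mass zero on $[T/2,T+1]$. On that interval, Lemma 3 gives
$$|u_j(x/q)-u_j(T/q)|\le C(qT)^{-1/2}(1+|x-T|).$$
The interval therefore contributes at most $C(qT)^{-1/2}e^{T/(2q)}W=Cq^{-1/2}e^{\eta T}T^{-\gamma}$. Since $|u_j|\le1$, the interval $[0,T/2]$ contributes at most
$$e^{1+\eta}+C\int_1^{T/2}e^{\eta x}dx\le Ce^{\eta T/2}\le Ce^{\eta T}T^{-\gamma}.\qquad∎$$

**Lemma 5.** *Let $f\in C_c^\infty(0,\infty)$ vanish on $(0,x_0]$, where $x_0>0$. For $T\ge0$, put*
$$M=1+T,\qquad f_T(x)=M^{-1/2}f(x-T),\qquad\Delta(m)=\langle f_T,u_m\rangle.$$
*There is a probability measure $\pi$ on $\mathbb N$, of mean $M/2$, such that for all $q\in(0,1]$,*
$$\sum_m(1+m/M)|\Delta(m)|\le C,\qquad\chi_q(\Delta,\pi)\le Ce^{-\kappa(T+x_0/2)}.$$
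*Here $C$ depends only on $f$. Moreover, for $z\in[0,1)$ and $v=1/(1-z)$,*
$$\widehat\Delta(z):=\sum_m\Delta(m)z^m=v\int f_T(x)\,e^{x/2-vx}dx.\tag{13}$$

*Proof.* Formula (13) follows from the generating function of the $u_m$. Let $\omega_m=1+\nu_m/M$. For $h\in C_c^\infty(0,\infty)$, Parseval's identity gives
$$\sum_m\omega_m^4\langle h,u_m\rangle^2=\|(1+\mathcal D/M)^2h\|_2^2.\tag{14}$$
The coefficients of $\mathcal D$ and $\mathcal D^2$ are polynomials of degree at most one and two, and $x\le CM$ on the support of $f_T$. So (14) is at most $C/M$ for $h=f_T$. Since $\sum_m\omega_m^{-2}\le M$, Cauchy–Schwarz gives $\sum_m\omega_m|\Delta(m)|\le C$.

The generating function of $\Phi\Delta$ is $\widehat\Delta(1-q+qz)$, which amounts to replacing $v$ by $v/q$ in (13). Substituting $x=qy$ shows that
$$(\Phi\Delta)(j)=\langle\tilde f,u_j\rangle,\qquad\tilde f(y)=f_T(qy)\,e^{-(1-q)y/2}.$$
The support of $\tilde f$ has length at most $C/q$ and lies in $[(T+x_0)/q,\ CM/q]$. The function and its first four derivatives are bounded by $CM^{-1/2}e^{-\kappa(T+x_0)/2}$. By (14),
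$$\sum_j\omega_j^4(\Phi\Delta)(j)^2\le Cq^{-5}M^{-1}e^{-\kappa(T+x_0)}.$$

Let $\pi$ be the mixed Poisson law whose intensity has density $3M^3/(M+y)^4$ on $(0,\infty)$. Its mean is $M/2$. Thinning multiplies the intensity by $q$, and the resulting density is at least $3q^3M^3/(M+y)^4$. This bound is convex in $y$, and $e^{-y}y^j/j!$ is a probability density in $y$ with mean $j+1$. Jensen's inequality therefore yields
$$(\Phi\pi)(j)\ge\frac{3q^3M^3}{(M+j+1)^4}\ge\frac{cq^3}{M\omega_j^4}.$$
Thus $\chi_q(\Delta,\pi)\le Cq^{-8}e^{-\kappa(T+x_0)}$. Finally, $q^{-8}=(1+\kappa)^8\le Ce^{\kappa x_0/2}$. ∎

**Lemma 6.** *If $F:\mathbb N\to[0,1]$ is nonconstant, then some $f\in C_c^\infty(0,\infty)$ satisfies $\sum_mF(m)\langle f,u_m\rangle\ne0$.*

*Proof.* For $h$ smooth on $[0,\infty)$ and decaying exponentially together with its derivatives, let $\Lambda(h)=\sum_mF(m)\langle h,u_m\rangle$. Integration by parts gives $\langle\mathcal Dh,u_m\rangle=\nu_m\langle h,u_m\rangle$. Since $\sum_m\nu_m^{-2}<\infty$, it follows that $|\Lambda(h)|\le C\|\mathcal Dh\|_2$.

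Suppose $\Lambda$ vanishes on $C_c^\infty(0,\infty)$, and fix $j\ge0$ and $h=xu_j$. Let $\xi$ be smooth, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. Put
$$h_\epsilon(x)=h(x)\,\xi(x/\epsilon)\,(1-\xi(\epsilon x)).$$
Because $h(0)=0$, the function $\mathcal D(h-h_\epsilon)$ is bounded on $[0,2\epsilon]$, uniformly in $\epsilon$. It vanishes on $[2\epsilon,1/\epsilon]$ and is exponentially small beyond $1/\epsilon$. So it tends to zero in $L^2$ as $\epsilon\to0$, and $\Lambda(xu_j)=0$.

By the three-term recurrence, this says
$$(j+1)\big(F(j+1)-F(j)\big)=j\big(F(j)-F(j-1)\big),$$
where the right-hand side is zero for $j=0$. By induction $F$ is constant, a contradiction. ∎
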